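# Hessian and gradient complexity of strongly self-concordant minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong self-concordance is known to improve the constants in the local analysis of Newton's method. We show that it has a much larger effect: it allows Hessians to be replaced by gradients. Let $\Delta$ be the normalized initial gap. Any two Hessians on the initial sublevel set agree within a factor $O(\Delta^{5/12})$, and this exponent is sharp. With a single Hessian evaluation, the dimension-free deterministic complexity of reaching accuracy $\varepsilon$ is $\Theta(\Delta^{5/12}\ln(\Delta/\varepsilon))$. For general self-concordant functions it is exponential in $\Delta$. With $m$ Hessians, for $m$ between a power of $\ln\Delta$ and $\Delta^{1/4}$, reaching the region of quadratic convergence takes $\Delta^{7/24}m^{-1/6}$ gradients, up to logarithmic factors.

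## 1 Introduction

The affine-invariant theory of Newton's method rests on the self-concordance condition of Nesterov and Nemirovski [1, 2],
$$|D^3f(x)[u,u,u]|\le 2M_{\rm sc}\,[u^T\nabla^2f(x)u]^{3/2}.\tag{1.1}$$
This condition compares Hessians at nearby points. To analyze quasi-Newton methods, Rodomanov and Nesterov [3] introduced the smaller class of strongly self-concordant functions. There, the change of the Hessian is bounded, with a constant $M$, in terms of the Hessians at arbitrary points. Tsipinakis and Parpas [4] asked what is gained by the stronger assumption. They obtained a better local estimate for Newton's method and a larger region of quadratic convergence.

The cost of reaching that region is governed by $\Delta=M^2(f(x_0)-f^*)$. The damped method in [4] uses $O(\Delta)$ Hessians. The path-following scheme of Dvurechensky and Nesterov [5] uses about $\Delta^{1/2}$. Both bounds already hold under (1.1). For an intermediate class, Hanzely et al. [6] prove an $O(1/k^2)$ rate with one Hessian per step. For BFGS, under a variant of strong self-concordance, Jin and Mokhtari [7] prove affine-invariant global bounds that are at least quadratic in $\Delta$ and contain a term that can grow with the dimension.

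More is known when the method is *given* a Euclidean norm in which the Hessian is Lipschitz continuous. Cubic regularization [8] can then be accelerated [9, 10] to match the lower bound of [11]. The reuse of Hessians in this setting was studied in [12, 13], and Zhang et al. [14] give near-optimal bounds for it. Strong self-concordance supplies no preferred norm. A method has to take its norms from the Hessians that it evaluates, so these results do not determine the complexity of the class.

In this paper we determine that complexity, counting Hessians and gradients separately. We first prove that Hessians on the initial sublevel set differ by a factor of at most $13\Delta^{5/12}$. The definition by itself gives the exponent $1/2$. The improvement comes from convexity, and $5/12$ is sharp. We then obtain the following numbers of queries for reaching the region of quadratic convergence.

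| Class | Hessians | Queries | Theorem |
|---|---|---|---|
| strongly self-concordant | $1$ | $\Theta(\Delta^{5/12}\ln\Delta)$ | 3.2 |
| self-concordant | $1$ | $e^{\Omega(\Delta)}$ | 3.3 |
| strongly self-concordant | $C\ln^4\Delta\le m\le\Delta^{1/4}$ | $\widetilde\Theta(\Delta^{7/24}m^{-1/6})$ | 4.1 |

In particular, after factorizing one Hessian, a method needs asymptotically fewer gradient steps than the number of Newton steps in the bounds of [4, 5]. The lower bounds hold for all deterministic methods. The first of them covers the chord method and the classical quasi-Newton methods started from the exact Hessian, with any line search.

## 2 Preliminaries

For $Q\succ0$ we write $\|u\|_Q=(u^TQu)^{1/2}$ and $\|g\|_Q^*=(g^TQ^{-1}g)^{1/2}$. The objective $f:\mathbb R^n\to\mathbb R$ has a positive definite Hessian $H(x)=\nabla^2f(x)$ and a minimizer $x^*$, and $f^*=f(x^*)$. We write $\|\cdot\|_x$ for $\|\cdot\|_{H(x)}$. The Newton decrement is $\lambda(x)=\|\nabla f(x)\|_x^*$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\Delta_0$ is a sufficiently large absolute constant.

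**Definition 2.1** ([3]). The function $f$ is *strongly self-concordant* with constant $M$ if, for all $x,y,z,w$,
$$H(y)-H(x)\preceq M\|y-x\|_z\,H(w).\tag{2.1}$$

Such a function is self-concordant with $M_{\rm sc}=M/2$. A function that is $1$-strongly convex and has an $M$-Lipschitz Hessian in some Euclidean norm satisfies (2.1) [3]. In a Euclidean norm, a symmetric trilinear form attains its norm on the diagonal. So, for smooth functions, it suffices to bound $D^3f[u,u,u]$.

Replacing $f$ by $M^2f$, we assume $M=1$. Let $\mathcal F(\Delta)$ be the set of all such problems, in all dimensions, with a given starting point $x_0$ satisfying $f(x_0)-f^*\le\Delta$.

A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. A *Hessian query* also returns $H(x)$. Methods are deterministic, know $\Delta$ and $\varepsilon$, and are otherwise unrestricted.

**Definition 2.2.** $N_m(\Delta,\varepsilon)$ is the least $k$ for which some method, using at most $k$ queries of which at most $m$ are Hessian queries, outputs $\hat x$ with $f(\hat x)-f^*\le\varepsilon$ on every problem in $\mathcal F(\Delta)$.

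We call $Q\succ0$ *admissible* for a convex $C^2$ function $h$ if $\nabla^2h(y)-\nabla^2h(x)\preceq\|y-x\|_Q\,Q$ for all $x,y$. In that case
$$\left|h(x+u)-h(x)-\nabla h(x)^Tu-\tfrac12u^T\nabla^2h(x)u\right|\le\tfrac16\|u\|_Q^3.\tag{2.2}$$
By (2.1), every $H(w)$ is admissible for $f$, and also for $f$ plus any convex quadratic.

Apply (2.2) with $Q=H(x)$ to a unit step in the Newton direction. This gives $\lambda(x)\le f(x)-f^*+\frac23$. Accuracy $\varepsilon=\frac12$ therefore implies $\lambda(x)\le\frac76$, which lies in the region of quadratic convergence $\lambda\le1.31$ found in [4].

We use one result on accelerated proximal methods.

**Theorem 2.1** ([9]; see [10, Theorem 1]). *Let $g$ be convex and differentiable with minimizer $x_g$, and let $\sigma>0$. Put $A_0=0$ and $v_0=x_0$. Define $a_j>0$ by $\sigma a_j^2=A_j+a_j=:A_{j+1}$, and put $y_j=(A_jx_j+a_jv_j)/A_{j+1}$. Let $x_{j+1}$ be any point with*
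$$\|\nabla g(x_{j+1})+\sigma Q(x_{j+1}-y_j)\|_Q^*\le\tfrac\sigma2\|x_{j+1}-y_j\|_Q,$$
*and let $v_{j+1}=v_j-a_jQ^{-1}\nabla g(x_{j+1})$. Then $\sigma A_j\ge j^2/4$ and*
$$2A_K\big(g(x_K)-g(x_g)\big)+\tfrac34\sum_{j<K}\sigma A_{j+1}\|x_{j+1}-y_j\|_Q^2\le\|x_0-x_g\|_Q^2 .$$

We also need Nesterov's fast gradient method [2] when its hypotheses hold only on a sublevel set.

**Lemma 2.1.** *Let $h$ be convex and $C^2$, with minimizer $x_h$ and minimum $h^*$. Suppose that $h(x_0)-h^*\le\delta$ and that $\mu P\preceq\nabla^2h\preceq LP$ on $\mathcal S=\{h\le h^*+20\delta\}$, where $P\succ0$ and $\mu>0$. Put $\alpha=\sqrt{\mu/L}$, $v_0=x_0$ and*
$$y_k=\frac{x_k+\alpha v_k}{1+\alpha},\qquad x_{k+1}=y_k-\tfrac1LP^{-1}\nabla h(y_k),\qquad v_{k+1}=(1-\alpha)v_k+\alpha y_k-\tfrac\alpha\mu P^{-1}\nabla h(y_k).$$
*Then $h(x_k)-h^*\le2\delta(1-\alpha)^k$.*

*Proof.* Norms are taken with respect to $P$. Let $y\in\mathcal S$. The ray $y-\tau P^{-1}\nabla h(y)$ stays in $\mathcal S$ while $h$ decreases along it. By the Hessian bound, this lasts at least until $\tau=1/L$. Hence the gradient step decreases $h$ by at least $\|\nabla h(y)\|^{*2}/(2L)$. It follows that $\sqrt{h-h^*}$ is $\sqrt{L/2}$-Lipschitz on $\mathcal S$.

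Let $E_k=h(x_k)-h^*+\frac\mu2\|v_k-x_h\|^2$, so that $E_0\le2\delta$. Suppose $E_k\le2\delta$. Then $x_k$ and $v_k$ lie within $2\sqrt{\delta/\mu}$ of $x_h$, and so $\|y_k-x_k\|\le4\sqrt{\delta/L}$. By the Lipschitz bound, $h-h^*$ cannot exceed $18\delta$ on $[x_k,y_k]$. Thus $y_k\in\mathcal S$.

Expand $\|v_{k+1}-x_h\|^2$, and use the decrease above and the identity $\alpha(v_k-y_k)=y_k-x_k$. This gives
$$E_{k+1}\le h(y_k)-h^*+\nabla h(y_k)^T\big[\alpha(x_h-y_k)+(1-\alpha)(x_k-y_k)\big]+\tfrac\mu2\big[(1-\alpha)\|v_k-x_h\|^2+\alpha\|y_k-x_h\|^2\big].$$
By convexity, and by strong convexity on $[y_k,x_h]$, the right-hand side is at most $(1-\alpha)E_k$. ∎

The lower bounds use the classical resisting oracle [15, 11]. Consider functions $f_U$ of $u\in\mathbb R^n$, and possibly of one more scalar variable, indexed by matrices $U=[q_0,\dots,q_T]$ with orthonormal columns.

**Lemma 2.2.** *Suppose that the following holds whenever $u\perp q_\tau,\dots,q_T$. The value and gradient at $u$ depend on $U$ only through $q_0,\dots,q_\tau$. The answer to a Hessian query that the method makes at $u$ depends on $U$ only through $q_0,\dots,q_{\tau+\ell-1}$.*

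*Let the method make at most $k$ queries, at most $m$ of them Hessian queries, where $k+m(\ell-1)\le T$ and $n\ge T+k+2$. Then for some $U$ its output is orthogonal to $q_i$ for all $i\ge k+m(\ell-1)$.*

*Proof.* At each query fix the next column, or the next $\ell$ columns at a Hessian query. Choose them orthogonal to the earlier columns and to all query points so far, including the current one. At the end, choose the remaining columns orthogonal to the output as well. All answers are then those of the final $f_U$. ∎

Finally, we fix a smooth, convex, nondecreasing function $\eta:\mathbb R\to\mathbb R$ that is constant on $(-\infty,\frac14]$ and satisfies $\eta(r)=r$ for $r\ge\frac12$. Then $\eta(r)\ge\max\{r,\frac14\}$, $\eta(0)\le\frac12$ and $0\le\eta'\le1$.

## 3 One Hessian for strongly self-concordant functions

We first compare the Hessians on a sublevel set and show that the comparison is sharp. We then determine $N_1$. The starting point is that convexity limits the growth of the Hessian along a segment, whatever the length of the segment.

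**Lemma 3.1.** *Let $Q$ be admissible for $h$, and let $h(x),h(y)\le\inf h+\delta$ with $\delta>0$. Then, for $0<\rho\le1$,*
$$\nabla^2h\big(y+\rho(x-y)\big)\preceq\frac2\rho\left(\nabla^2h(x)+4\delta^{1/3}Q\right).$$

*Proof.* Let $a,b\in[x,y]$, $p=(a+b)/2$, $\|u\|_Q=1$ and $r>0$. By convexity,
$$h(p+ru)+h(p-ru)\le\tfrac12\big[h(a+2ru)+h(a-2ru)\big]+h(b).$$
Apply (2.2) to both sides and use $h(a)+h(b)-2h(p)\le2\delta$. We get
$$u^T\nabla^2h(p)u\le2u^T\nabla^2h(a)u+\tfrac53r+2\delta r^{-2}.$$
Take $r=\delta^{1/3}$ and put $G=\nabla^2h+4\delta^{1/3}Q$. Then $G(p)\preceq2G(a)$. Applying this $j$ times with the same $b$ gives $G(b+2^{-j}(x-b))\preceq2^jG(x)$.

The case $\rho=1$ is trivial. For $\rho<1$, choose $j\ge1$ with $\rho/2<2^{-j}\le\rho$. Then choose $b\in[x,y]$ such that $b+2^{-j}(x-b)=y+\rho(x-y)$. ∎

**Theorem 3.1.** *Let $f$ be strongly self-concordant with $M=1$, and let $\Delta\ge1$. If $f(x),f(y)\le f^*+\Delta$, then*
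$$H(y)\preceq13\,\Delta^{5/12}H(x).$$

*Proof.* By Taylor's theorem, there is $z\in[x,x^*]$ with
$$\|x-x^*\|_z^2=2\big(f(x)-f^*\big)\le2\Delta,\tag{3.1}$$
and there is such a point for $y$ too. Move from $y$ to $p=y+\rho(x-y)$ by the two steps $\rho(x^*-y)$ and $\rho(x-x^*)$. Apply (2.1) to each step, with the corresponding point $z$ and with $w=x$. This gives
$$H(y)\preceq H(p)+2\rho\sqrt{2\Delta}\,H(x).$$
Lemma 3.1 with $Q=H(x)$ gives $H(p)\preceq10\rho^{-1}\Delta^{1/3}H(x)$. Now take $\rho=\Delta^{-1/12}$. ∎

The next construction shows that nothing is lost in this argument. It uses a Euclidean cone, which is linear along its axis and has transverse curvature inversely proportional to the distance from its tip. One cone hides a matrix $W$ at the starting point. A second cone amplifies $W$ at the minimizer.

**Lemma 3.2.** *Let $s$ exceed a suitable absolute constant, let $\Lambda=s^5$ and $R=s^6$, and let $0\preceq W\preceq I$. Put $x_0=(R,0)$ and $\bar x=(\Lambda,0)$. There is a smooth function $F_W(t,u)$ with the following properties.*

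1. *In the norm $\|(t,u)\|_\star^2=t^2+u^T(I+\Lambda W)u$, it is $1$-strongly convex and its Hessian is $C_0$-Lipschitz, where $C_0\ge1$ is absolute.*
2. *Its value and gradient at $(t,u)$ are determined by $t$, $u$ and $Wu$.*
3. *$\nabla^2F_W(x_0)=\operatorname{diag}(1,(1+\Lambda)I)$ and $F_W(x_0)-F_W(\bar x)\le\frac32R^2$.*
4. *If $\|(t,u)-\bar x\|_\star\le2s^3$, then, up to an additive constant,*
$$F_W(t,u)=\tfrac12(t-\Lambda)^2+\tfrac12u^T(I+\Lambda W)u+\Lambda^2\left(\sqrt{t^2+\Lambda u^TWu}-t\right).\tag{3.2}$$

*Proof.* For $y=(t,v)$, with the standard norm, define
$$g(y)=\Lambda^2\big(\Lambda\,\eta(\|y\|/\Lambda)-t\big)+R(R-t),\qquad\Gamma(y)=R^2\eta\big(g(y)/R^2\big).$$
Both functions are smooth and convex, and $\|D^3g\|\le C$. Since $g\ge R(R-t)$, we have $\Gamma=g$ for $t\le R/2$. The function $\Gamma$ is constant on $\{g\le R^2/4\}$.

We claim that $\|D^3\Gamma\|\le C$. By the chain rule,
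$$\|D^3\Gamma\|\le\|D^3g\|+3R^{-2}|\eta''|\,\|\nabla g\|\,\|\nabla^2g\|+R^{-4}|\eta'''|\,\|\nabla g\|^3 .$$
The last two terms vanish unless $g\le R^2/2$. In that case $t\ge R/2$, so $g=\Lambda^2(\|y\|-t)+R(R-t)$, and $\Lambda^2(\|y\|-t)\le Rt$. Therefore
$$\|\nabla^2g\|\le\frac{2\Lambda^2}R=2s^4,\qquad\|\nabla g\|\le\Lambda^2\sqrt{2(1-t/\|y\|)}+R\le\Lambda\sqrt{2R}+R\le3s^8 .$$
As $R^2=s^{12}$, the claim follows.

Now set
$$F_W(t,u)=\Gamma\big(t,(\Lambda W)^{1/2}u\big)+\Gamma\big(R+\Lambda-t,(I-W)^{1/2}u\big)+Rt+\tfrac12\|(t,u)-\bar x\|_\star^2 .$$
The linear parts of both arguments of $\Gamma$ are contractions from $\|\cdot\|_\star$ to the standard norm. This proves property 1. Property 2 holds because $\Gamma(t,v)$ is a smooth function of $t$ and $\|v\|^2$.

Near $x_0$ the first term is constant. The second has Hessian $\operatorname{diag}(0,\Lambda(I-W))$ at $x_0$. The sum of these two terms takes the same value at $x_0$ and at $\bar x$. This proves property 3.

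On the ball in property 4 we have $\Lambda/2<t<R/2$, so the first term equals $\Lambda^2(\|y\|-t)+R(R-t)$. In the second term $g\le Cs^{10}<R^2/4$, so that term is constant. This proves (3.2). ∎

**Corollary 3.1.** *For every $\Delta\ge\Delta_0$ there is a problem in $\mathcal F(\Delta)$ on $\mathbb R^3$ for which $H(x_0)^{-1}H(x^*)$ has one eigenvalue at least $c\Delta^{5/12}$ and another at most $C\Delta^{-5/12}$.*

*Proof.* Take $f=C_0^2F_W$ with $W=\operatorname{diag}(0,1)$ and $2C_0^2s^{12}=\Delta$. By (3.2), $x^*=\bar x$ and $\nabla^2F_W(\bar x)=\operatorname{diag}(1,1,1+\Lambda+\Lambda^2)$. Compare this with property 3. ∎

Two more lemmas turn this example into a lower bound. The first is a version of the standard tridiagonal example [2]. For $k\ge1$, let $T=2k-1$ and define the symmetric matrix $W_0$ by
$$z^TW_0z=\tfrac14\sum_{i=1}^T(z_{i-1}-z_i)^2 .$$
Then $0\preceq W_0\preceq I$.

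**Lemma 3.3.** *Let $\beta,\gamma>0$ and $(I+\beta W_0)z=(\gamma,0,\dots,0)^T$. Then*
$$\sum_{i\ge k}z_i^2\ge\frac{\gamma^2}{4k}e^{-4k/\sqrt\beta},\qquad z_0\le\frac\gamma{2k}e^{4k/\sqrt\beta}.$$

*Proof.* Summing the equations gives $\sum_iz_i=\gamma$. Rows $1,\dots,T$ show that $z_i$ is proportional to $\cosh(\omega(T+\frac12-i))$, where $\beta\sinh^2(\omega/2)=1$. In particular $\omega\le2/\sqrt\beta$ and $z_j\ge e^{-\omega|i-j|}z_i>0$. This gives the second bound. It also gives $\sum_{i\ge k}z_i\ge\frac\gamma2e^{-\omega k}$, and the first bound follows by Cauchy–Schwarz. ∎

The second lemma shows that postponing the Hessian query does not help.

**Lemma 3.4.** *Suppose that a method with $k$ queries, at most one of them a Hessian query, reaches accuracy $\varepsilon$ on $\mathcal F(\Delta+1)$. Then accuracy $\varepsilon$ is reached on $\mathcal F(\Delta)$ by a method with $k+1$ queries whose only Hessian query is the first one, at $x_0$. The same holds for self-concordant functions with a given $M_{\rm sc}$.*

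*Proof.* Assume $x_0=0$ and make the Hessian query there. For $\xi=(\xi_0,\dots,\xi_k)$ and $\zeta\in\mathbb R^{k+1}$, put $\xi_{k+1}=-\nabla f(0)^Ty$ and
$$\tilde f(\xi,y,\zeta)=f(y)+\sum_{i=0}^k\Big[\tfrac{k+1}2(\xi_i-\xi_{i+1})^2-(\xi_i-\xi_{i+1})\Big]+\tfrac12\|\zeta\|^2 .$$
After a linear change of variables, this is $f(y)$ plus a strictly convex quadratic in the other variables. That quadratic vanishes at the origin and has minimum $-\frac12$. So $\tilde f$ belongs to the same class, with gap at most $\Delta+\frac12$. The $y$-part of an $\varepsilon$-solution for $\tilde f$ is an $\varepsilon$-solution for $f$.

If $y=0$ and $\xi_\tau=\dots=\xi_k=0$ with $\tau\le k$, then $\nabla\tilde f$ has no component along $y$ or along $\xi_{\tau+1},\dots,\xi_k$. Run the given method on $\tilde f$ in an orthonormal frame chosen as in Lemma 2.2. Each query before the Hessian query fixes one more $\xi$-axis, orthogonal to the query points so far. Its answer needs no further access to $f$, since its $\zeta$-part is what remains of the query point after removing the components along the fixed axes.

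At the Hessian query, or at the output if there is none, fix all remaining $\xi$-axes and $y$-axes orthogonal to the points so far. The Hessian query then has $y=0$ and is answered from the stored data. Each later query costs one query of $f$. ∎

**Theorem 3.2.** *For $\Delta\ge\Delta_0$ and $0<\varepsilon\le\frac12$,*
$$c\,\Delta^{5/12}\ln\frac\Delta\varepsilon\;\le\;N_1(\Delta,\varepsilon)\;\le\;\Big\lceil46\,\Delta^{5/12}\ln\frac{2\Delta}\varepsilon\Big\rceil .$$

*Proof.* By Theorem 3.1, Lemma 2.1 applies with $P=H(x_0)$, $\delta=\Delta$ and
$$L=1/\mu=13(20\Delta)^{5/12}\le46\Delta^{5/12}.$$
This gives the upper bound.

For the lower bound, Lemma 3.4 allows us to consider a method with $k$ queries whose only Hessian query is at $x_0$. Define $s$ by $2C_0^2s^{12}=\Delta$, and let
$$W=UW_0U^T,\qquad f_U(t,u)=F_W(t,u)-s^3q_0^Tu .$$
Since $F_W$ is $1$-strongly convex with minimizer $\bar x$, the minimizer $x^*=(t^*,u^*)$ of $f_U$ satisfies $\|x^*-\bar x\|_\star\le s^3$. For the same reason, $f_U(x_0)-f_U^*\le\frac32s^{12}+\frac12s^6$. Thus $C_0^2f_U\in\mathcal F(\Delta)$.

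By (3.2), the optimality condition in $u$ is
$$(I+\beta W)u^*=s^3q_0,\qquad\beta=\Lambda+\frac{\Lambda^3}{\sqrt{t^{*2}+\Lambda u^{*T}Wu^*}}\ge\frac{\Lambda^2}2 .$$
So $u^*=Uz$, with $z$ as in Lemma 3.3 for $\gamma=s^3$.

The Hessian at $x_0$ does not depend on $U$, and $W_0$ is tridiagonal. By property 2, Lemma 2.2 applies with $\ell=1$. For some $U$, the $u$-part of the output $\hat x$ is orthogonal to $q_k,\dots,q_T$. Strong convexity, Lemma 3.3 and the inequality $k\le\Lambda e^{k/\Lambda}$ now give
$$f_U(\hat x)-f_U^*\ge\frac12\sum_{i\ge k}z_i^2\ge\frac{s^6}{8k}e^{-6k/\Lambda}\ge\frac s8e^{-7k/\Lambda}.$$
Accuracy $\varepsilon$ therefore requires $k\ge\frac17s^5\ln\frac s{8\varepsilon}\ge c\Delta^{5/12}\ln\frac\Delta\varepsilon$. ∎

We can now compare the two classes. Functions in $\mathcal F(\Delta)$ are self-concordant with $M_{\rm sc}=\frac12$. Under that assumption alone, no polynomial bound is possible.

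**Theorem 3.3.** *Let $\Delta\ge\Delta_0$. On self-concordant functions $f:\mathbb R^n\to\mathbb R$ with $M_{\rm sc}=\frac12$ and $f(x_0)-f^*\le\Delta$, every method with one Hessian query needs at least $c\,e^{\Delta/8}$ queries, in the worst case over $n$ and $f$, to reach accuracy $\frac12$.*

*Proof.* By Lemma 3.4, we may assume that the Hessian query is at $x_0$. Let the method make $k$ queries, and let $W=UW_0U^T$.

Define $\psi:\mathbb R\to\mathbb R$ by $\psi''=\eta^{-2}$ and $\psi(r)=-\ln r$ for $r\ge\frac12$. Since $\eta$ is $1$-Lipschitz,
$$|\psi'''|\le2(\psi'')^{3/2},\qquad-\psi'(r)=\int_r^\infty\eta^{-2}\ge\frac1{\eta(r)}=\sqrt{\psi''(r)}.$$
Put $\sigma=1/(1+k^2)$, $\gamma=(4e^4k/\sigma)^{1/2}$, $x_0=(1,0)$ and
$$f_U(t,u)=\psi\big(t-u^T(I-W)u\big)+\sigma t+u^TWu-2\sigma\gamma\,q_0^Tu .$$
Along a line, the argument $r$ of $\psi$ is a concave quadratic. Put $a=\sqrt{\psi''}\,|r'|$ and $b^2=\psi'r''$. The second derivative of $\psi(r)$ is $a^2+b^2$. Its third derivative is at most $2a^3+3ab^2\le2(a^2+b^2)^{3/2}$ in absolute value. Hence $4f_U$ has $M_{\rm sc}=\frac12$.

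The Hessian of $f_U$ is positive definite everywhere. At $x_0$ it equals $\operatorname{diag}(1,2I)$, whatever $U$ is. Moreover,
$$\min_tf_U(t,u)=1+\ln\sigma+\sigma\big[u^T(I+k^2W)u-2\gamma q_0^Tu\big].$$
Apply Lemma 3.3 with $\beta=k^2$. The initial gap of $f_U$ is at most $\ln(1+k^2)+\sigma\gamma z_0\le\ln(1+k^2)+2e^8$. By Lemma 2.2, for some $U$ the final gap is at least $\sigma\sum_{i\ge k}z_i^2\ge1$. So the method fails on $4f_U$ unless $4\ln(1+k^2)+8e^8>\Delta$. ∎

## 4 Several Hessians for strongly self-concordant functions

Further Hessians serve two purposes: they precondition gradient steps, and they update the norm. Lemmas 4.1–4.3 concern the first purpose. They belong to the given-norm setting of [12–14] and, like [13], run a solver that reuses Hessians inside the scheme of Theorem 2.1. We claim no novelty for their rate and prove them for completeness.

In these three lemmas $Q$ is a known admissible matrix. Norms and strong convexity refer to $Q$.

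**Lemma 4.1.** *Let $h$ be $\sigma$-strongly convex, let $h(x)-h^*\le\delta$, and put $\theta=2+(\delta/\sigma^3)^{1/6}$. One Hessian query and $O(\theta\ln\theta)$ queries suffice to find $x'$ with $h(x')-h^*\le\frac34\delta$.*

*Proof.* Put $P=\nabla^2h(x)+\delta^{1/3}Q$. We may assume $x\ne x_h$. Write $x_h-x=ru$ with $\|u\|=1$, so that $r^2\le2\delta/\sigma\le2\delta^{2/3}\theta^2$. For $\tau=\min\{r/2,\delta^{1/3}\}$,
$$\tau^2\big(u^T\nabla^2h(x)u-2\tau\big)\le h(x)-2h(x+\tau u)+h(x+2\tau u)\le2\delta .$$
Hence $\|x-x_h\|_P^2\le8\delta+5\delta^{1/3}r^2\le12\delta\theta^2$.

Let $J=\lceil\log_8\theta\rceil$. Let $\omega_1,\dots,\omega_J$ be proportional to $8^{-j}$ and sum to one, so that $7\le8^j\omega_j\le8$. Define
$$p_j(v)=x+(1-2^{-j})(v-x),\qquad\bar h(v)=\sum_{j=1}^J\omega_jh(p_j(v))+\frac{\|v-x\|_P^2}{96\,\theta^2}.$$
Then $\bar h(x)=h(x)$ and $h^*\le\min\bar h\le\bar h(x_h)\le h^*+\frac58\delta$.

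Suppose that $\bar h(v)\le\min\bar h+20\delta$. Then $h(p_j)-h^*\le3\cdot8^j\delta$ for every $j$. For $j<J$, apply Lemma 3.1 with $y=p_{j+1}$, for which $\rho\ge2^{-j-1}$. It gives $\nabla^2h(p_j)\preceq C4^jP$. For $j=J$, strong convexity gives $\|p_J-x\|\le2\|p_1-x\|\le C\theta\delta^{1/3}$, so $\nabla^2h(p_J)\preceq C8^JP$ by admissibility. Therefore
$$\frac1{48\theta^2}P\preceq\nabla^2\bar h(v)\preceq CP .$$
By Lemma 2.1, $O(\theta)$ gradients of $\bar h$ produce $v$ with $\bar h(v)\le h^*+\frac34\delta$. Each of them costs $J$ queries. Return the best of the points $p_j(v)$. ∎

**Lemma 4.2.** *Let $h$ be $\sigma$-strongly convex and let $y$ be given. Put $r=\|y-x_h\|$, which need not be known, and $\mathcal L=\ln(2+r/\sigma)$. A point $x$ with*
$$\|\nabla h(x)\|^*\le\tfrac\sigma2\|x-y\|\tag{4.1}$$
*can be found with $O((1+r/\sigma)^{1/3}\mathcal L^2)$ queries, of which $O(\mathcal L^2)$ are Hessian queries. Every such point satisfies $r\le\frac32\|x-y\|$.*

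*Proof.* The last claim follows from $\sigma\|x-x_h\|\le\|\nabla h(x)\|^*$.

A Newton step $x\mapsto x_+$ satisfies $\|x_+-x_h\|\le\|x-x_h\|^2/(2\sigma)$ and $\|\nabla h(x_+)\|^*\le\frac12\|x_+-x\|^2$. If $r\le\sigma/2$, then $y_+$ satisfies (4.1), and we try this point first. If $r>\sigma/2$, then $x_+$ satisfies (4.1) whenever $\|x-x_h\|\le\sigma/4$.

Suppose that we know a bound $\bar r\ge\max\{r,\sigma\}$. Put $h_\tau=h+\frac\tau2\|\cdot-y\|^2$. For $\tau=\bar r,\bar r/2,\dots$ we maintain a point $x$ with
$$h_\tau(x)\le h^*+\tau\bar r^2.\tag{4.2}$$
For $\tau=\bar r$, take the cubic Newton step [8], which minimizes the quadratic model of $h_\tau$ at $y$ plus $\frac16\|\cdot-y\|^3$. By (2.2), it gives $h_\tau(x)\le h_\tau(x_h)+r^3/3$, and (4.2) follows.

If (4.2) holds for $2\tau$, then the gap of $x$ for $h_\tau$ is at most $2\tau\bar r^2$. Five applications of Lemma 4.1 reduce it to at most $\frac12\tau\bar r^2$, which implies (4.2) for $\tau$. Since $h_\tau$ is $(\sigma+\tau)$-strongly convex, each application has $\theta\le C(\bar r/\sigma)^{1/3}$. After $O(\ln(2\bar r/\sigma))$ halvings we have $\tau\bar r^2\le\sigma^3/32$, and then $\|x-x_h\|\le\sigma/4$.

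Run this procedure, with its prescribed number of steps, for $\bar r=\sigma,2\sigma,4\sigma,\dots$ until $x_+$ passes the test (4.1). This happens for some $\bar r\le\max\{\sigma,2r\}$. Summing the costs proves the lemma. ∎

**Lemma 4.3.** *Let $g$ be $\mu$-strongly convex, let $\|x_0-x_g\|\le R$, and put $\mathcal L=\ln(2+R/\mu)$. For every integer $K\ge1$, a point within $R/2$ of $x_g$ can be found with*
$$O\Big(\big(K+K^{-1/6}(R/\mu)^{1/3}\big)\mathcal L^2\Big)$$
*queries, of which $O(K\mathcal L^2)$ are Hessian queries.*

*Proof.* Make $K$ steps of the scheme in Theorem 2.1 with $\sigma=\mu K^2/16$. Implement each step by Lemma 4.2, applied to $g+\frac\sigma2\|\cdot-y_j\|^2$. Then $\|x_K-x_g\|^2\le R^2/(\mu A_K)\le R^2/4$.

The distances $r_j$ in Lemma 4.2 satisfy $\sum_{j<K}(j+1)^2r_j^2\le12R^2$. In particular $r_j/\sigma\le CR/\mu$. By Hölder's inequality,
$$\sum_{j<K}\Big(\frac{r_j}\sigma\Big)^{1/3}\le C\Big(\frac R\sigma\Big)^{1/3}\Big(\sum_{j=1}^Kj^{-2/5}\Big)^{5/6}\le CK^{-1/6}\Big(\frac R\mu\Big)^{1/3}.\qquad∎$$

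We now turn to updating the norm. Progress is measured by
$$S(x)=\nabla f(x)^T(x-x^*)\ \ge\ f(x)-f^*.$$
Relative to this quantity, the local norm of $x-x^*$ is distorted much less than Theorem 3.1 would suggest.

**Lemma 4.4.** *Let $f$ be strongly self-concordant with $M=1$. If $f(x)-f^*\le\Delta$ and $\Delta\ge1$, then*
$$\|x-x^*\|_x^2\le3\Delta^{1/4}S(x),\qquad S(x)\le5\Delta^{3/2}.$$

*Proof.* Let $\varphi(\tau)=f(x+\tau(x^*-x))$ and $\delta=f(x)-f^*$. Then $S(x)=\int_0^1\varphi''$. Use (2.1) with $z=w$ equal to the point in (3.1). It shows that $\varphi''$ is $(2\delta)^{3/2}$-Lipschitz. Since $\varphi''$ takes the value $2\delta$ on $[0,1]$, the second bound follows.

For $0<\tau\le1$, using $\delta\le S(x)$,
$$S(x)\ge\int_0^\tau\varphi''\ge\tau\varphi''(0)-\tfrac12\tau^2(2\delta)^{3/2}\ge\tau\|x-x^*\|_x^2-\tau^2\sqrt{2\Delta}\,S(x).$$
Take $\tau=\Delta^{-1/4}$. ∎

For the lower bound, the norm must stay hidden after many Hessian queries. We use a chain whose Hessian is a multiple of the identity on the unexplored coordinates. Its directions of small curvature appear only behind the front of exploration, one dyadic interval at a time.

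**Lemma 4.5.** *Let $1\le m\le k$. For every method with at most $k$ queries, at most $m$ of them Hessian queries, there is a function $f$ in dimension $O(k)$ with the following properties. In some Euclidean norm, $f$ is $1$-strongly convex and its Hessian is $C(k^6m)^{2/7}$-Lipschitz. Moreover, $f(0)-f^*\le C$, and the output of the method satisfies $f(\hat x)-f^*\ge1$.*

*Proof.* **Construction.** Choose $b=2^p$ with $2^{10}m\le b<2^{11}m$, and put
$$\ell=\lceil k/m\rceil,\qquad T=b\ell,\qquad A=(T^6b)^{1/7}.$$
Then $b\le A\le T\le2^{12}k$.

A vector $z=(z_0,\dots,z_T)$ assigns values to the nodes of a path. On link $i=1,\dots,T$ put
$$d_i=z_{i-1}-z_i,\qquad e_i=\tfrac12(z_{i-1}+z_i).$$
For $0\le j\le p$, divide the links into $2^j$ equal consecutive *intervals* $\mathcal J$ of level $j$. The intervals of level $p$ have $\ell$ links and are called *blocks* $\mathcal B$.

For a sequence $g$ on the links, let $|g|_{\mathcal B}$ be its root mean square on $\mathcal B$. Define the norms $[g]_r=(\operatorname{avg}_{\mathcal B}|g|_{\mathcal B}^r)^{1/r}$ for $r=2,3$. Let $\Pi_j$ denote averaging over the intervals of level $j$, and let $a_{\mathcal J}(z)$ be the mean of $e$ on $\mathcal J$. Note that
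$$T^{-1}\|z\|^2\ge[e]_2^2+\tfrac14[d]_2^2 .\tag{4.3}$$

Put $w_j=2^{-2j/3}$, so that $\sum_{j\ge1}2^{j/2}w_j<9$. Define
$$V(z)=\Big(\operatorname{avg}_{\mathcal B}\,\eta\big(T|d|_{\mathcal B}\big)^3\Big)^{1/3}.$$
This function is smooth and convex, and $V\ge\max\{\frac14,T[d]_3\}$. By Hölder's inequality, every interval of level $j$ satisfies
$$\sum_{i\in\mathcal J}|d_i|\le\frac1b\sum_{\mathcal B\subset\mathcal J}T|d|_{\mathcal B}\le w_jV(z).\tag{4.4}$$

For $0<w\le1$, define $\vartheta_w$ by $\vartheta_w(0)=\vartheta_w'(0)=0$ and $\vartheta_w''(r)=\eta'(r/w)(1-\eta'(r/4))$. It vanishes for $r\le w/4$ and satisfies
$$0\le\vartheta_w'\le2,\qquad0\le\vartheta_w''\le1,\qquad|\vartheta_w'''|\le C/w,\qquad\vartheta_w(r)\le\tfrac12r_+^2 .$$
Also $\vartheta_w(r)\ge\frac12(r-w/2)_+^2$ for $r\le1$.

With $\kappa=1+A+\sum_{j=1}^p2^{j/2}\le6T$, set $F(z)=\frac\kappa{2T}\|z\|^2+G(z)$, where
$$G(z)=6V^3-20z_0-A\operatorname{avg}_{\mathcal B}\vartheta_{1/A}\big(|e|_{\mathcal B}\big)-\sum_{j=1}^p2^{j/2}(1-w_j)\operatorname*{avg}_{\mathcal J\text{ of level }j}\vartheta_{w_j}\big(a_{\mathcal J}-w_jV\big).$$
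The hard functions are $f_U(x)=\frac\kappa{2T}\|x\|^2+G(U^Tx)$. Each is the direct sum of $F$ and a strictly convex quadratic, so it suffices to estimate $F$.

**Strong convexity.** In this step and the next, primes on $V$ and $F$ denote derivatives along a direction $u$, and $d,e,a_{\mathcal J}$ are evaluated at $u$.

Since $V''\ge0$ and $V\ge\frac14$, we have $(6V^3)''\ge9(V')^2$. The Hessian of the radial function $\vartheta_w(\|\cdot\|)$ is at most $I$. For an interval of level $j$, we use $\vartheta_{w_j}'V''\ge0$ and
$$(1-w_j)(a_{\mathcal J}-w_jV')^2\le a_{\mathcal J}^2+w_j(V')^2 .$$
Together these give
$$F''\ge\frac\kappa T\|u\|^2+9(V')^2-A[e]_2^2-\sum_{j=1}^p2^{j/2}\big([\Pi_je]_2^2+w_j(V')^2\big).$$
By (4.3), $F''\ge\|u\|_\star^2$ for the Euclidean norm
$$\|u\|_\star^2=[e]_2^2+\sum_{j=1}^p2^{j/2}[e-\Pi_je]_2^2+\frac A4[d]_2^2 .$$

**Third derivatives.** If $|g|_{\mathcal B}$ is constant within each interval of level $j$, then $[g]_3\le2^{j/6}[g]_2$. Apply this to each term of
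$$e=\Pi_0e+\sum_{j<p}(\Pi_{j+1}-\Pi_j)e+(e-\Pi_pe).$$
Since $[(\Pi_{j+1}-\Pi_j)e]_2\le[e-\Pi_je]_2\le2^{-j/4}\|u\|_\star$, the resulting series converges. Apply the same inequality to $d$ with $j=p$. We obtain
$$[e]_3\le C\|u\|_\star,\qquad\mathsf D:=T[d]_3\le2Tb^{1/6}A^{-1/2}\|u\|_\star=2A^{2/3}\|u\|_\star .\tag{4.5}$$

For $r=1,2,3$, the $r$-th derivative of $\eta(\|\cdot\|)^3$ has norm at most $C\eta(\|\cdot\|)^{3-r}$. Hölder's inequality then gives $|(V^3)^{(r)}|\le CV^{3-r}\mathsf D^r$. As $V\ge\frac14$, it follows that $|V^{(r)}|\le C\mathsf D^r$.

The third derivative of $\vartheta_w(\|\cdot\|)$ has norm at most $C/w$. By the chain rule, the third derivative of the $\vartheta_{w_j}$-term of an interval is at most $C(|a_{\mathcal J}|^3/w_j+w_j\mathsf D^3)$ in absolute value. Also $\operatorname{avg}_{\mathcal J}|a_{\mathcal J}|^3\le[e]_3^3$. Summing, and using (4.5) and $b\le A$,
$$|F'''|\le C\mathsf D^3+C\big(A^2+b^{7/6}\big)[e]_3^3\le CA^2\|u\|_\star^3 .$$
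Since $A^2\le C(k^6m)^{2/7}$, this is the required Lipschitz bound.

**Values.** By (4.3) and $\vartheta_w(r)\le\frac12r_+^2$,
$$F(z)\ge\tfrac12[e]_2^2+6V^3-20z_0 .\tag{4.6}$$
By (4.4) with $j=0$, we have $z_0\le[e]_2+V$. Hence $F\ge-C$, while $F(0)\le\frac34$. This bounds the initial gap.

At $z=\mathbf 1$ we have $V\le\frac12$. Therefore $\vartheta_{1/A}(1)\ge\frac12-\frac1A$ and
$$(1-w_j)\vartheta_{w_j}(1-w_jV)\ge\tfrac12(1-w_j)^3\ge\tfrac12-\tfrac32w_j .$$
It follows that
$$F(\mathbf 1)\le\tfrac12+\tfrac\kappa{2T}+\tfrac34+1+\tfrac{27}2-20\le-1 .$$
On the other hand, suppose that $z_i=0$ for some $i\le2^{-9}T$. Then (4.4) gives $z_0\le w_9V=V/64$. Since $V\ge\frac14$, (4.6) gives $F(z)\ge0$.

**Information.** Suppose that $z_i=0$ for all $i\ge\tau$. If an interval of level $j$ contains a node $i\ge\tau$, then $a_{\mathcal J}\le w_jV$ by (4.4). Its term in $G$ therefore vanishes near $z$. A block all of whose nodes are at least $\tau$ has $|d|_{\mathcal B}=|e|_{\mathcal B}=0$, so its contributions are constant near $z$.

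Thus, near $z$, the function $G$ depends only on $z_0,\dots,z_{\tau+\ell-1}$. Moreover, $\nabla G(z)$ is supported on $\{0,\dots,\tau\}$, because the forms $|d|_{\mathcal B}^2$ and $|e|_{\mathcal B}^2$ are tridiagonal. So Lemma 2.2 applies. Since $k+m(\ell-1)\le2m\ell\le2^{-9}T$, for some $U$ the output satisfies $f_U(\hat x)\ge0\ge f_U^*+1$. ∎

**Theorem 4.1.** *Let $\Delta\ge\Delta_0$ and $m\ge1$, and put*
$$\Phi=\frac{\Delta^{7/24}}{\min\{m,\Delta^{1/4}\}^{1/6}} .$$

1. *For every $m$, $\ N_m(\Delta,\frac12)\ge c\,\Phi$.*
2. *If $m\ge C\ln^4\Delta$, then $N_m(\Delta,\frac12)\le C\,\Phi\ln^5\Delta$.*

*Proof.* 1. Suppose that a method succeeds with $k$ queries, and put $m'=\min\{m,k\}$. Let $C_1$ bound the initial gap in Lemma 4.5. Apply that lemma to the method obtained by multiplying all oracle answers by $\Delta/C_1$.

The function $(\Delta/C_1)f$ has initial gap at most $\Delta$, and the method leaves a gap of at least $\Delta/C_1>\frac12$. Its constant in (2.1) is at most $C(k^6m')^{2/7}\Delta^{-1/2}$. Since the method succeeds on $\mathcal F(\Delta)$, this bound must exceed one. Hence $k^6\min\{m,k\}\ge c\Delta^{7/4}$, which gives $k\ge c\Phi$.

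2. Put $\mu=\frac14\Delta^{-1/4}$. At a point $x$ with $f(x)-f^*\le2\Delta$, evaluate $Q=H(x)$ and form
$$g=f+\tfrac\mu2\|\cdot-x\|_x^2 .$$
Move to any point $x_+$ such that $\xi=\nabla g(x_+)$ satisfies $\|\xi\|_x^{*2}\le\mu/4$.

Write $r=\|x_+-x^*\|_x$. Since $\nabla f(x_+)=\xi-\mu Q(x_+-x)$,
$$S(x_+)\le\big(\|\xi\|_x^*+\mu\|x-x^*\|_x\big)r-\mu r^2\le\frac{\|\xi\|_x^{*2}}{2\mu}+\frac\mu2\|x-x^*\|_x^2\le\frac18+\frac12S(x).$$
The last step uses Lemma 4.4 with $2\Delta$. Strong convexity of $g$ also gives $f(x_+)\le\min g+\frac18\le f(x)+\frac18$.

Make $\lceil\log_2(20\Delta^{3/2})\rceil$ such moves from $x_0$. The gap stays at most $2\Delta$ throughout. Since $S(x_0)\le5\Delta^{3/2}$, at the end we have $f-f^*\le S\le\frac12$.

It remains to count the cost of a move. The minimizer $x_g$ lies within $R=\sqrt{4\Delta/\mu}=4\Delta^{5/8}$ of $x$, in the norm $\|\cdot\|_x$. Within distance $R$ of $x_g$ we have $\nabla^2g\preceq(2+2R)Q$. So $O(\ln\Delta)$ applications of Lemma 4.3 produce $x_+$.

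Since $(R/\mu)^{1/3}\le C\Delta^{7/24}$, the whole method makes at most
$$C\big(K+K^{-1/6}\Delta^{7/24}\big)\ln^4\Delta$$
queries. At most $C_2K\ln^4\Delta$ of them are Hessian queries, for an absolute constant $C_2$. Take
$$K=\min\Big\{\Big\lfloor\frac m{C_2\ln^4\Delta}\Big\rfloor,\ \big\lceil\Delta^{1/4}\big\rceil\Big\}.\qquad∎$$

The hard functions in Theorems 3.2 and 4.1 are strongly convex with Lipschitz Hessian, which is the standard source of strongly self-concordant functions. Only their norm is withheld from the method. If that norm were given, Lemma 4.3 would apply with $R/\mu=O(\sqrt\Delta)$ and would replace the exponent $7/24$ by $1/6$. Theorem 4.1 shows that no method can recover this difference.

## 5 Conclusions

Strong self-concordance makes one Hessian a usable preconditioner on an entire sublevel set, with a worst-case loss of order exactly $\Delta^{5/12}$. With one Hessian, the complexity of the class is $\Theta(\Delta^{5/12}\ln(\Delta/\varepsilon))$, and the preconditioned fast gradient method attains it. Under ordinary self-concordance the same task takes exponentially many queries. Polylogarithmically many Hessians lower the exponent to $7/24$. Further Hessians, up to $\Delta^{1/4}$ of them, save a factor $m^{1/6}$ and no more.

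Our lower bounds concern deterministic methods in dimension proportional to the number of queries. Theorem 4.1 is tight only up to logarithmic factors, and we have not determined the complexity for $2\le m<C\ln^4\Delta$.
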